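# A Short Proof of Test-Time Safety in Constrained Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained meta reinforcement learning (RL), an agent trains on simulated tasks and must then adapt to a new task while deploying only feasible policies. Ni and Kamgarpour (2026) give an algorithm for this problem, with a regret bound governed by a covering number of the task distribution. We give a short, self-contained proof of their main theorem. It rests on the observation that their mixture weights follow a timetable that is fixed before testing, so the test data decide only when a candidate is dropped. Safety then follows from one identity between mixtures, and the regret bound from one inequality that holds in every episode. Two constants of the algorithm need correction, and we show by example that the printed statement fails otherwise. With these corrected, we obtain the stated rate under the stated hypotheses, with a smaller failure probability.

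## 1 Introduction

Meta RL uses experience on a distribution of tasks to shorten learning on a new one. Ye et al. (2023) quantify this benefit. Their algorithm collects a small set of policies during training. At test time it runs the most promising one until the observed returns contradict its predicted value. Mutti and Tamar (2024) obtain faster rates under structural assumptions on the tasks.

Under a safety constraint, an untested policy cannot simply be run. A standard remedy is to randomize between it and a strictly feasible policy, as in constrained bandits (Pacchiano et al., 2021) and constrained RL (Liu et al., 2021; Stradi et al., 2025).

Ni and Kamgarpour (2026), hereafter NK, combine the two ideas. Their Theorem 4.2 asserts that every deployed policy is feasible and that the regret does not depend explicitly on the numbers of states and actions. Their proof is the only one we know. It imports a sensitivity theorem for constrained problems and establishes safety by induction. It then splits the regret into four sums, one of which needs a closed form for the weights and a case analysis.

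We analyze the same algorithms more directly.

1. We prove the theorem with explicit constants (Theorem 4.1). The only concentration tools are the inequalities of Markov, Chebyshev and Hoeffding. No lemma of NK is used.
2. We lower the failure probability from $26\delta+9\delta\ln C_\varepsilon(\mathcal D,\delta)$ to $9\delta$.
3. We correct two constants, a covering radius and a Lipschitz constant (Section 3). With the printed constants the regret bound is false (Appendix C).

## 2 Problem Formulation

We work in the setting of NK.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. For a discount factor $\gamma\in(0,1)$, let
$$\Gamma:=(1-\gamma)^{-1},\qquad L:=\Gamma+2\gamma\Gamma^2=2\Gamma^2-\Gamma .$$
We use Hoeffding's inequality in the following form. The mean of $n$ i.i.d. variables with values in an interval of length $\ell$ exceeds its expectation by $x$ or more with probability at most $e^{-2nx^2/\ell^2}$. The same bound holds for the lower tail.

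### 2.1 Constrained Markov Decision Processes

A task is a constrained Markov decision process $\mathcal M=(\mathcal S,\mathcal A,\rho,P,r,c,\gamma)$. The spaces $\mathcal S$ and $\mathcal A$ are standard Borel and may be continuous. The initial distribution is $\rho$ and the transition kernel is $P$. The reward $r$ takes values in $[0,1]$ and the constraint function $c$ in $[-1,1]$. For $f\in\{r,c\}$, let
$$V_f^{\mathcal M}(\pi):=\mathbb E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t).$$

A policy is *feasible* if $V_c^{\mathcal M}(\pi)\ge0$. As in NK, each task is assumed to have an *optimal* policy, which maximizes $V_r^{\mathcal M}$ among feasible stationary policies. A *mixture* of policies draws one component at the start of an episode and follows it throughout. Its values are therefore linear in the weights.

The distance between two tasks is
$$d(\mathcal M,\mathcal M'):=\max\Big\{\|r-r'\|_\infty,\ \|c-c'\|_\infty,\ \|\rho-\rho'\|_{\rm TV},\ \sup_{s,a}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_{\rm TV}\Big\}.$$

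### 2.2 Constrained Meta Reinforcement Learning

Tasks are drawn from an unknown distribution $\mathcal D$ on a family $\mathcal M_{\rm all}$ with common $\mathcal S$, $\mathcal A$ and $\gamma$.

**Assumption 2.1** (Simultaneous Slater's condition). Some stationary policy has constraint value at least $\xi>0$ in every task of $\mathcal M_{\rm all}$. In particular, $\xi\le\Gamma$.

**Definition 2.2.** $C_\varepsilon(\mathcal D,\delta)$ is the least number of closed $\varepsilon$-balls, centered in $\mathcal M_{\rm all}$, whose union has probability at least $1-\delta$ under $\mathcal D$. As in NK, it is taken to be finite.

After training, the agent faces an independent task $\mathcal M\sim\mathcal D$. It deploys policies $\pi_1,\dots,\pi_K$ and observes one trajectory of length $H$ from each. For this test task we drop the superscript $\mathcal M$ and write $V^*=V_r(\pi^*)$ for the optimal value. *Safe exploration* means that every $\pi_k$ is feasible. The regret is
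$$\mathrm{Reg}(K):=\sum_{k=1}^K[V^*-V_r(\pi_k)]_+ .$$

## 3 Algorithm Design

Both algorithms in this section are due to NK. They involve a radius $\varepsilon_c$ and a constant $\Lambda$, which NK set to $\varepsilon$ and $L$. We use
$$\varepsilon_c:=2\varepsilon,\qquad \Lambda:=6L,$$
and abbreviate
$$b:=(\Lambda+2)\varepsilon,\qquad \kappa:=4b+\varepsilon=(4\Lambda+9)\varepsilon .$$

### 3.1 Training Phase

Training uses the three oracles of NK. Each call errs with probability at most its last argument.

- $\mathbb O_c(\mathcal M',\mathcal M'',\varepsilon_c,\cdot)$ returns the indicator of $d(\mathcal M',\mathcal M'')\le\varepsilon_c$.
- $\mathbb O_l(\mathcal M',\varepsilon,\cdot)$ returns a policy and its two values in $\mathcal M'$. The reward value is at least the optimum minus $\varepsilon$, and the constraint value is at least $-\varepsilon$.
- $\mathbb O_s(\mathcal U,\xi,\cdot)$ returns a policy $\pi_s$ and its two values in each task of a finite set $\mathcal U$. All the constraint values are at least $\xi$.

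> **Algorithm 1** (Training; Algorithms 1 and 3 of NK). Start with $N=N_0:=\lceil\delta^{-2}\ln^2\delta\rceil$.
>
> 1. Draw $\mathcal M_1,\dots,\mathcal M_N$ from $\mathcal D$, and set $A_{ij}=\mathbb O_c(\mathcal M_i,\mathcal M_j,\varepsilon_c,\delta/N^2)$.
> 2. Set $I=\emptyset$ and $T=[N]$. While $|T|>3\delta N$ and $I\neq[N]$, add to $I$ an index $j\notin I$ that maximizes $\sum_{i\in T}A_{ij}$, and delete from $T$ every $i$ with $A_{ij}=1$.
> 3. Double $N$ and return to line 1, unless
> $$|I|\ln(2N/\delta)\le\delta^2(N-|I|).\tag{1}$$
> 4. Obtain $\pi_s$ from $\mathbb O_s(\{\mathcal M_j\}_{j\in I},\xi,\delta/2)$. For each $j\in I$, obtain $\pi$ from $\mathbb O_l(\mathcal M_j,\varepsilon,\delta/(2|I|))$ and put the tuple $(\pi,u,v,u_s,v_s)$ in $\hat{\mathcal U}$. Here $(u,v)$ and $(u_s,v_s)$ are the reward and constraint values of $\pi$ and $\pi_s$ in $\mathcal M_j$.

**Lemma 3.1.** *Let Assumption 2.1 hold, with $(8L+18)\varepsilon\le\xi$ and $\delta<1/9$. With probability at least $1-7\delta$ over training and the test task, Algorithm 1 terminates and the following hold.*

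1. *We have $|\hat{\mathcal U}|\le6C_\varepsilon(\mathcal D,\delta)\ln(1/\delta)$, and every tuple has $v\ge-\varepsilon$ and $v_s\ge\xi$.*
2. *There is a **matching** tuple: its four stored values are within $\Lambda\varepsilon$ of the corresponding values in the test task, and $u\ge V^*-2\Gamma b/\xi$.*

The proof is in Appendix A.

### 3.2 Testing Phase

For a tuple $(\pi,u,v,u_s,v_s)$ and a weight $\alpha$, define the mixture and its predicted values by
$$(\pi^\alpha,u^\alpha,v^\alpha):=\alpha\,(\pi,u,v)+(1-\alpha)(\pi_s,u_s,v_s).$$
The tuple is tried with the weights
$$\alpha_0=0,\qquad \alpha_1=\frac{v_s-2b}{v_s-2b+2\Gamma},\qquad \alpha_{m+1}=\frac{\alpha_m}{1-\theta_m}\quad(m\ge1),\tag{2}$$
where $\theta_m:=\frac13(1-\alpha_m-\kappa/v_s)$. We also set
$$q:=\tfrac13(2+\kappa/v_s),\qquad w_n:=\Gamma\sqrt{2\ln(4K/\delta)/n}.$$

> **Algorithm 2** (Testing; Algorithm 2 of NK). Take the tuples in a fixed order of decreasing $u$, until $K$ episodes are spent. Each tuple is run in *blocks* $m=0,1,\dots$, and block $m$ deploys $\pi^\alpha$ with $\alpha=\alpha_m$. After the $n$-th episode of a block, let $\bar R$ and $\bar C$ be the block's averages of $\sum_{t=0}^{H-1}\gamma^tr(s_t,a_t)$ and $\sum_{t=0}^{H-1}\gamma^tc(s_t,a_t)$.
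>
> 1. Discard the tuple unless it passes the test
> $$\max\{|\bar R-u^\alpha|,\ |\bar C-v^\alpha|\}\le w_n+(\Lambda+1)\varepsilon.\tag{3}$$
> 2. If it passes, move to block $m+1$ provided that
> $$(n-2)(v^\alpha)^2\ge16w_1^2\quad\text{and}\quad m\le\log_q\varepsilon.\tag{4}$$
>
> Return the uniform mixture of $\pi_1,\dots,\pi_K$.

The weights are designed for $\xi\ge2\kappa$, which is NK's hypothesis when $\Lambda=L$. To keep their hypothesis unchanged with our larger $\Lambda$, we let the algorithm deploy $\pi_s$ throughout if $\xi<2\kappa$. It also deploys $\pi_s$ if no tuple remains.

Recursion (2) is the one in NK's Appendix D, and their Equation (6) is its closed form. Our $q$ is their $C_l$ as defined in their Appendix E; their main text omits a factor $\varepsilon$ from it. We read their $\nu_{l,m}$ as $v_{l,m}$ and start the returns at $t=0$.

## 4 Theoretical Guarantees

The following is Theorem 4.2 of NK, with the constants of Section 3 and an explicit bound.

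**Theorem 4.1.** *Let Assumption 2.1 hold, let $(8L+18)\varepsilon\le\xi$, and let $H=\lceil\Gamma\ln(\Gamma/\varepsilon)\rceil$. With probability at least $1-9\delta$ over training, the test task and testing, Algorithms 1 and 2 have the following properties.*

1. *The policy $\pi_k$ is feasible for every $k\in[K]$.*
2. *The regret satisfies*
$$\mathrm{Reg}(K)\le\frac{220}{\xi(1-\gamma)^2}\sqrt{C_\varepsilon(\mathcal D,\delta)\,K\ln\frac{4K}\delta\,\ln\frac1\delta\,\ln\frac1\varepsilon}\;+\;\frac{192\,\varepsilon K}{\xi(1-\gamma)^3}.$$

NK's sample complexity bound follows at once.

**Corollary 4.2.** *Let Assumption 2.1 hold, let $0<\zeta\le1/34$, and set $\varepsilon=\xi\zeta(1-\gamma)^3$. Then $\tilde{\mathcal O}\big(\xi^{-2}\zeta^{-2}(1-\gamma)^{-5}C_\varepsilon(\mathcal D,\delta)\big)$ test transitions suffice to explore safely and return a feasible $\mathcal O(\zeta)$-optimal policy, with probability at least $1-9\delta$.*

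*Proof.* The theorem applies because $8L+18\le34\Gamma^2$. Some $K=\tilde{\mathcal O}(\xi^{-2}\zeta^{-2}\Gamma^4C_\varepsilon(\mathcal D,\delta))$ gives $\mathrm{Reg}(K)/K=\mathcal O(\zeta)$. The values of the output are the averages of those of the $\pi_k$, and $KH$ transitions are used. ∎

**Remark 4.3.** The proof also covers the printed constants $(\varepsilon_c,\Lambda)=(\varepsilon,L)$ when all tasks share an initial distribution. It then gives Theorem 4.1 with $C_{\varepsilon/2}$, assumed finite, in place of $C_\varepsilon$. Appendix C shows that $C_\varepsilon$ cannot be kept for those constants.

### 4.1 Proof of Theorem 4.1

We may assume $\delta<1/9$. Fix a training outcome and a test task for which the conclusions of Lemma 3.1 hold. The matching tuple gives $V_c(\pi_s)\ge\xi-\Lambda\varepsilon\ge0$, so $\pi_s$ is feasible.

If $\xi<2\kappa$, only $\pi_s$ is deployed, and $\mathrm{Reg}(K)\le\Gamma K\le2\Gamma\kappa K/\xi$. This suffices, since $\kappa\le48\Gamma^2\varepsilon$. From now on let $\xi\ge2\kappa$.

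The randomness of testing enters only through the next lemma.

**Lemma 4.4.** *With probability at least $1-2\delta$, the matching tuple is never discarded, and whenever any tuple passes test (3),*
$$\max\{|V_r(\pi^\alpha)-u^\alpha|,\ |V_c(\pi^\alpha)-v^\alpha|\}\le2w_n+b.\tag{5}$$

The proof is in Appendix B. Because (2) and (4) contain no test data, the first test at which a tuple violates (5) is not random, and only that test has to catch it. We work on the event of the lemma, so the total failure probability is at most $9\delta$. The rest of the argument is deterministic.

**The weights.** Fix a tuple. From $8b\le2\kappa\le v_s\le\Gamma$ we get
$$\frac{v_s}{4\Gamma}\le\alpha_1\le\frac13,\qquad 0<\theta_1\le\frac13,\qquad\frac23\le q\le\frac56 .$$
For $m\ge1$, recursion (2) reads $1/\alpha_{m+1}=q/\alpha_m+1/3$. Since $\theta_m/\alpha_m=(1-q)/\alpha_m-1/3$, the ratio $\theta_m/\alpha_m$ is multiplied by $q$ at each step. Hence $\theta_m>0$ and $0<\alpha_m<1$, and
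$$3v_s\theta_m\le v_sq^{m-1}/\alpha_1\le6\Gamma q^m.$$
Now $(1-\alpha_m)v_s=\kappa+3v_s\theta_m$ and $v\ge-\varepsilon$. Therefore
$$(1-\alpha_m)v_s\le\kappa+6\Gamma q^m,\qquad v^{\alpha_m}\ge(1-\alpha_m)v_s-\varepsilon=3v_s\theta_m+4b>0.\tag{6}$$
Both statements also hold for $m=0$.

**Safety.** Block $0$ deploys the feasible policy $\pi_s$. Suppose that the algorithm moves from block $m$ to block $m+1$. Then $w_n\le v^{\alpha_m}/4$ by (4), so (5) gives
$$\tfrac12v^{\alpha_m}-b\le V_c(\pi^{\alpha_m})\le\tfrac32v^{\alpha_m}+b.\tag{7}$$
The tuple has completed block $0$, so also $\frac12v_s-b\le V_c(\pi_s)\le\frac32v_s+b$.

If $m=0$, the choice of $\alpha_1$ gives
$$V_c(\pi^{\alpha_1})\ge-\alpha_1\Gamma+(1-\alpha_1)(\tfrac12v_s-b)=0.$$

If $m\ge1$, then (2) says that the mixture just tested is the next mixture diluted with $\pi_s$:
$$\pi^{\alpha_m}=(1-\theta_m)\,\pi^{\alpha_{m+1}}+\theta_m\,\pi_s.\tag{8}$$
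By (6) and (7), $V_c(\pi^{\alpha_m})\ge\frac32v_s\theta_m+b\ge\theta_mV_c(\pi_s)$. Applying $V_c$ to (8) shows that $V_c(\pi^{\alpha_{m+1}})\ge0$. This proves part 1.

**Regret.** We claim that in the $n$-th episode of any block,
$$V^*-V_r(\pi^\alpha)\le\frac\Gamma\xi\,(12w_n+4\kappa).\tag{9}$$
For $n\le3$ the right side exceeds $\Gamma$, so let $n\ge4$. After episode $n-1$ the test was passed and the block continued, so one of the two conditions in (4) failed. Thus either $v^\alpha<4w_{n-3}\le8w_n$, or $q^m<\varepsilon$. In both cases (6) and $6\Gamma\varepsilon\le2\kappa$ give
$$(1-\alpha)\xi\le(1-\alpha)v_s\le8w_n+3\kappa .$$

The matching tuple has not been discarded, so the current tuple also has $u\ge V^*-2\Gamma b/\xi$. Moreover $u^\alpha\ge u-\Gamma(1-\alpha)$. Using (5) at episode $n-1$, we obtain
$$V_r(\pi^\alpha)\ge u^\alpha-2w_{n-1}-b\ge V^*-\frac\Gamma\xi(2b+8w_n+3\kappa)-2w_{n-1}-b .$$
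This proves (9), because $\Gamma/\xi\ge1$, $w_{n-1}\le2w_n$ and $3b\le\kappa$.

It remains to sum (9). Since $q\le5/6$ and $\varepsilon<1/8$, a tuple has at most $2+\log_q\varepsilon\le7\ln(1/\varepsilon)$ blocks. The total number of blocks is therefore at most
$$J:=42\,C_\varepsilon(\mathcal D,\delta)\ln(1/\delta)\ln(1/\varepsilon).$$
Over a block of length $\ell$, the $w_n$ sum to at most $2w_1\sqrt\ell$. The lengths sum to $K$, so the Cauchy–Schwarz inequality gives
$$\mathrm{Reg}(K)\le\frac\Gamma\xi\Big(24w_1\sqrt{JK}+4\kappa K\Big).$$
Part 2 follows from $24\sqrt{84}<220$ and $\kappa\le48\Gamma^2\varepsilon$. ∎

## 5 Discussion and Conclusion

The algorithms are NK's. The outline of covering, optimism and elimination is theirs and that of Ye et al. (2023), and identity (8) is a rearrangement of NK's safety computation. The simplification comes from four changes.

- The single inequality (9) replaces four separately estimated regret sums. It says that a block can grow long only if little weight remains on $\pi_s$. The cost of safety is thus bounded by the same width $w_n$ as the estimation error, and realized returns never enter the regret.
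- The fixed timetable reduces concentration to at most $2K$ tests of nonrandom size.
- One mixture with $\pi_s$ replaces the imported sensitivity theorem and the two-sided comparison of optimal policies.
- Each training round fails with probability $\mathcal O(1/(\delta N))$, which is summable. The rounds need not be counted, and the term $\delta\ln C_\varepsilon(\mathcal D,\delta)$ disappears.

NK's lower bound (their Theorem 5.1) is a separate result and is not treated here.

## Appendix A. Proof of Lemma 3.1

Like Ye et al. (2023) and NK, we use the greedy set cover argument (Johnson, 1974) and a sample compression bound (Littlestone and Warmuth, 1986; see Gottlieb et al., 2014, for nets). Step 3 reproves the simulation lemma (Kearns and Singh, 2002). Step 4 uses the usual Slater mixture and the usual occupancy measure argument (Altman, 1999; Laroche and Tachet des Combes, 2023).

Write $C=C_\varepsilon(\mathcal D,\delta)$ and fix $C$ balls as in Definition 2.2. Call a task *far from* $I\subseteq[N]$ if its distance to every $\mathcal M_j$, $j\in I$, exceeds $\varepsilon_c$. Let $p_I$ be the $\mathcal D$-probability of being far from $I$, and let $X_I$ be the number of sampled tasks far from $I$.

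**Step 1: All rounds are typical.** In a round with $N$ samples, consider three events.

- (a) At most $\delta N/2$ entries of $A$ are wrong. By Markov's inequality, this fails with probability at most $2/N$.
- (b) At most $2\delta N$ samples lie outside the $C$ balls. By Chebyshev's inequality, this fails with probability at most $1/(\delta N)$.
- (c) Every nonempty $I$ satisfying (1) has $p_I\le X_I/(N-|I|)+\delta$.

For (c), fix $I$ and condition on the tasks it indexes. Then $X_I$ is binomial with parameters $N-|I|$ and $p_I$. By Hoeffding's inequality and (1), the bound fails with probability at most $e^{-2\delta^2(N-|I|)}\le(2N)^{-2|I|}$. So (c) fails with probability at most $\sum_{j\ge1}N^j(2N)^{-2j}\le1/N$.

The sample size doubles from $N_0\ge4/\delta^2$. Hence (a)–(c) hold in every round, except with probability at most $2(3+1/\delta)/N_0\le\delta$. Assume that they do.

**Step 2: The cover is small and misses little.** Call $i$ *clean* if $\mathcal M_i$ lies in one of the balls and row $i$ of $A$ is correct. At most $\frac52\delta N$ indices are not clean. While $|T|>3\delta N$, some ball therefore contains at least $|T|/(6C)$ clean members of $T$.

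Let $j$ be one of them. The ball has diameter at most $2\varepsilon=\varepsilon_c$, so $A_{ij}=1$ for each such member $i$. In particular $A_{jj}=1$, and since $j\in T$ we have $j\notin I$. Thus each greedy step removes at least a fraction $1/(6C)$ of $T$. The loop ends with $|T|\le3\delta N$ and
$$|I|\le\Big\lceil6C\ln\frac1{3\delta}\Big\rceil\le6C\ln\frac1\delta .$$

This bound does not depend on $N$, so (1) eventually holds and the algorithm terminates. In the last round, a sample far from $I$ either remains in $T$ or has a wrong entry in its row. Hence $X_I\le\frac72\delta N$. Also $N-|I|\ge\frac78N$ by (1), so (c) gives $p_I\le5\delta$.

The calls in line 4 fail with total probability at most $\delta$. So with probability at least $1-7\delta$, these calls succeed, part 1 holds, and the test task $\mathcal M$ is within $\varepsilon_c$ of a selected task $\mathcal M'$. We show that the tuple of $\mathcal M'$ is matching.

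**Step 3: Nearby tasks have nearby values.** Run the same stationary policy in $\mathcal M$ and $\mathcal M'$. Applying a common kernel does not increase total variation distance, and replacing $P$ by $P'$ adds at most $\varepsilon_c$. So the two laws of $(s_t,a_t)$ are within $(t+1)\varepsilon_c$ of each other. Both the reward values and the constraint values therefore differ by at most
$$\sum_{t\ge0}\gamma^t\big(\varepsilon_c+2(t+1)\varepsilon_c\big)=(L+2\Gamma)\varepsilon_c\le3L\varepsilon_c=\Lambda\varepsilon .$$
If $\rho=\rho'$, then $t$ replaces $t+1$ and the sum equals $L\varepsilon_c$. Together with balls of radius $\varepsilon/2$ in Steps 1 and 2, this gives Remark 4.3.

**Step 4: The stored reward is nearly optimal.** Let $\lambda=\Lambda\varepsilon/\xi\le1$ and $\sigma=(1-\lambda)\pi^*+\lambda\pi_s$. By Step 3,
$$V_c^{\mathcal M'}(\sigma)\ge-\Lambda\varepsilon+\lambda\xi=0,\qquad V_r^{\mathcal M'}(\sigma)\ge V^*-\Lambda\varepsilon-\lambda\Gamma .$$

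Some stationary policy has the same values as $\sigma$ in $\mathcal M'$. To see this, factor the occupancy measure $\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$ of $\sigma$ as $\nu(ds)\,\bar\pi(da|s)$. Let $Q$ be the state transition kernel of $\bar\pi$ in $\mathcal M'$. Then $\nu=\rho'+\gamma\nu Q$, and iterating gives $\nu=\sum_t\gamma^t\rho'Q^t$. So $\bar\pi$ has the same occupancy measure as $\sigma$.

The policy $\bar\pi$ is feasible in $\mathcal M'$, so the guarantee of $\mathbb O_l$ gives
$$u\ge V^*-\Lambda\varepsilon-\lambda\Gamma-\varepsilon\ge V^*-2\Gamma b/\xi .\qquad∎$$

## Appendix B. Proof of Lemma 4.4

The *script* of a tuple is the sequence of $K$ episodes, divided into blocks, that it would run if it were never discarded. By (2) and (4), the policies and block lengths in a script are determined by the tuple.

Draw independent trajectories for all scripts in advance, as in the reward-stack model of bandits (Lattimore and Szepesvári, 2020, Section 4.6). Algorithm 2 then reads the scripts in order, leaves each at its first failed test, and stops after $K$ episodes. In particular, it reads only the first $K$ scripts.

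Call a test in a script *accurate* if $\bar R$ and $\bar C$ are within $w_n+\varepsilon$ of $V_r(\pi^\alpha)$ and $V_c(\pi^\alpha)$. Each of the two averages involves a fixed number $n$ of i.i.d. returns in $[-\Gamma,\Gamma]$. Truncation shifts their expectations by at most $\gamma^H\Gamma\le\varepsilon$. By Hoeffding's inequality, a given test is inaccurate with probability at most
$$4e^{-nw_n^2/(2\Gamma^2)}=\delta/K .$$

Whether (5) holds at a given place in a script does not depend on the trajectories. We can therefore mark the following tests in advance:

- all $K$ tests in the script of the matching tuple;
- in each of the first $K$ scripts, the earliest test at which (5) is false, if there is one.

At most $2K$ tests are marked, so with probability at least $1-2\delta$ all of them are accurate. Assume that they are.

The predictions of the matching tuple are within $\Lambda\varepsilon$ of the true values, so it passes (3) every time. By the triangle inequality, an accurate test that is passed implies (5). Hence the earliest test of a script at which (5) is false cannot be passed, and no later test of that script is reached. Every passed test therefore satisfies (5). ∎

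## Appendix C. The Printed Constants

This appendix explains the two corrections in Section 3. It is not used in the proof of Theorem 4.1.

**The radius.** Definition 2.2 allows arbitrary centers, whereas Algorithm 1 can select only sampled tasks. With $(\varepsilon_c,\Lambda)=(\varepsilon,L)$, this difference makes the regret bound in NK's Theorem 4.2 false.

Let $K$ be large, and set $\varepsilon=K^{-1/2}$, $\delta=1/100$, $\gamma=1/2$ and $n=\lceil\log_2K\rceil+1$. Take one state, actions $0,1,\dots,n$, the constraint function $c\equiv1$, and $\xi=1$. The family consists of

- the tasks $\mathcal M_x$ for $x\in[0,1]^n$, with $r(0)=1$ and $r(i)=x_i$ for $i\in[n]$;
- one task $\mathcal M'$, with $r(0)=0$ and $r(i)=1/2$ for $i\in[n]$.

Let $\mathcal D$ give mass $1/2$ to $\mathcal M'$ and spread the rest uniformly over $x\in\{0,2\varepsilon\}^n$. The centers $\mathcal M'$ and $\mathcal M_{(\varepsilon,\dots,\varepsilon)}$ show that $C_\varepsilon(\mathcal D,\delta)\le2$. The printed theorem thus promises regret $\tilde{\mathcal O}(\sqrt K)$, except with probability at most $26\delta+9\delta\ln2<1/3$.

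Let the oracles be exact, with $\pi_s$ always playing action $0$. At radius $\varepsilon$, a sampled task covers only copies of itself. By Steps 1 and 2 of Appendix A, applied with balls of radius $\varepsilon/2$, the selected tasks have total mass at least $1-5\delta$ with probability at least $1-\delta$. They then include at least $0.9\cdot2^n\ge K$ of the tasks $\mathcal M_x$.

Each of their tuples plays action $0$ and has $u=2$, whereas the tuple of $\mathcal M'$ has $u=1$. At most one tuple is discarded per episode, so all $K$ episodes play action $0$. If the test task is $\mathcal M'$, the regret equals $K$. This happens with probability at least $0.495>1/3$.

**The Lipschitz constant.** The choice $\Lambda=L$ rests on NK's Lemma C.3, which bounds value differences by $L\,d(\mathcal M,\mathcal M')$. That bound omits the initial distribution. Take two absorbing states, with $c=1$ at one and $c=-1$ at the other. Moving initial mass $\varepsilon$ between them changes $V_c$ by $2\Gamma\varepsilon$, which exceeds $L\varepsilon$ when $\gamma<1/3$. Step 3 of Appendix A shows that $3L$ is always a valid constant. At radius $2\varepsilon$ this gives $\Lambda=6L$.
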